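# Greedy cosine maximization can make kernel herding fail to converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsuji and Tanaka accelerate kernel herding by combining several vertex directions, chosen greedily to maximize the cosine with the negative gradient. Their error bound counts only the iterations whose step size is less than one. We show that it cannot be improved to an unconditional guarantee. When the maximizations are carried out exactly over the domain, neither this algorithm nor its fully-corrective variant need converge to the target.

For the Gaussian kernel on $[-1,1]^d$ and every sufficiently small truncation parameter $\delta>0$, we construct a target and an initial node for which every cosine exceeds $1-\delta$, while the error never falls below 99% of its initial value. This holds for every limit $K_{\max}\ge2$ on the number of directions, and for $d=1$ it holds on an open set of data. With $K_{\max}=2$ and $\delta=0$, the error also stalls for the uniform distribution on a short interval and an open set of initial nodes. This holds for every smooth kernel whose feature map has linearly independent derivatives of orders one to four at the centre. For the linear kernel on suitable compact subsets of $\mathbb R^3$, every strictly decreasing positive sequence is the error curve of a run in which all cosines equal one.

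In contrast, the matching pursuit version has error $O(t^{-1/2})$ for every continuous kernel on a compact domain, provided that $\delta>0$ or $K_{\max}<\infty$.

## 1. Introduction

### 1.1 Kernel herding and gradient approximation

Kernel quadrature replaces a probability measure by finitely many weighted nodes, so as to make the worst-case integration error in a reproducing kernel Hilbert space (RKHS) small. Kernel herding (Welling, 2009; Chen et al., 2010) builds such rules with nonnegative weights that sum to one. It is an instance of the Frank–Wolfe method (Bach et al., 2012), and with line search its error after $t$ iterations is $O(t^{-1/2})$.

A single vertex direction can be poorly aligned with the negative gradient. Combettes and Pokutta (2020) therefore combine several directions by the positive matching pursuit of Locatello et al. (2017). Tsuji and Tanaka (2021) bring this idea to kernel herding and introduce a second rule, which greedily maximizes the cosine $\cos\theta_t$ between the combined direction and the negative gradient. The second rule performs better in their Gaussian experiment. It is motivated by their bound on the worst-case error $e_t$,

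$$
e_t^2\le e_1^2\prod_{i<t,\ \gamma_i<1}(1-\cos^2\theta_i), \tag{1.1}
$$

where $\gamma_i$ is the step size (Proposition 3 and Theorem 8 there). In their discussion of matching pursuit, they remark that (1.1) gives $e_t^2=O(1/t)$ when the number of directions is bounded and the truncation parameter is positive.

The product in (1.1) omits the steps with $\gamma_i=1$, which we call *clipped*. Combettes and Pokutta (2020, Theorem 3.3) obtain an explicit worst-case rate for their method by replacing each clipped step with a Frank–Wolfe step. See Nandhan et al. (2026) for recent extensions of that method, and Rinaldi and Zeffiro (2020) for short steps in other Frank–Wolfe variants. The algorithms of Tsuji and Tanaka have no such safeguard.

That feasible direction methods can *jam*, taking summably short steps towards a non-optimal point, is classical (Wolfe, 1972). Jamming differs from the examples of Bolte et al. (2022), where Frank–Wolfe iterates fail to converge but the objective values tend to the optimum. Kernel herding would seem well protected against it. The objective is a squared distance, and its unconstrained minimizer is feasible, so the full gradient step is always admissible. To our knowledge, neither a convergence proof nor a counterexample has been published for the cosine rule.

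### 1.2 Contributions of this study

We ask whether the clipped steps can be included in (1.1), even with a weaker factor. The answer differs for the two rules.

**Section 3.** For greedy cosine maximization they cannot, and the algorithm can jam. We first give an elementary example with perfect alignment. We then find a mechanism that works for standard kernels. The iterate has two nodes, one of which has a small weight $\omega$. The first greedy choice moves the light node by some distance $h$. The second choice obtains the best angle by almost cancelling the first, and the resulting step has length only $O(\omega h)$. The next displacement is then $O(\omega h)$ as well, so the steps shrink geometrically.

**Section 4.** For positive matching pursuit they can. We bound the sum of the coefficients and deduce that every clipped step reduces the error by a fixed factor.

Our results are as follows. The first three assume exact maximization over the domain and also cover the fully-corrective cosine rule.

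- For the linear kernel on suitable compact subsets of $\mathbb R^3$, every strictly decreasing positive error sequence occurs with $\cos\theta_t=1$ for all $t$. This holds for all $K_{\max}\ge2$ and $0\le\delta\le0.06$ (Theorem 2).
- For the kernel $\exp(-\|x-y\|^2)$ on $[-1,1]^d$ and each small $\delta>0$, there are a target and an initial node for which the algorithm jams for all $K_{\max}\ge2$. For $d=1$ the failure survives small perturbations of both (Theorem 7).
- For $K_{\max}=2$ and $\delta=0$, it jams on the uniform distribution from an open set of initial nodes. Here the kernel is any smooth kernel satisfying a nondegeneracy condition, and the interval is sufficiently short (Theorem 9).
- With positive matching pursuit, $e_t^2=O(1/t)$ for every continuous kernel on a compact domain, if $\delta>0$ or $K_{\max}<\infty$ (Theorem 10).

## 2. Mathematical background

### 2.1 Problem setting

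Let $\Omega\subset\mathbb R^d$ be compact, and let $K$ be a continuous positive semidefinite kernel on $\Omega$ with RKHS $\mathcal H_K$. Unless stated otherwise, norms and inner products are those of $\mathcal H_K$. We write

$$
\Phi(x)=K(x,\cdot),\qquad V=\Phi(\Omega),\qquad M=\overline{\operatorname{conv}}\,V .
$$

A probability measure $\mu$ on $\Omega$ has the embedding $m=\int\Phi\,d\mu\in M$. The quadrature rule represented by $\nu=\sum_i\omega_i\Phi(x_i)$ has worst-case error $\|m-\nu\|$ on the unit ball of $\mathcal H_K$. We measure distances between probability measures by the distances between their embeddings, that is, by the maximum mean discrepancy.

The negative gradient of $\frac12\|m-\nu\|^2$ is $r=m-\nu$. We let $\operatorname{align}(r,d)$ denote the cosine between $r$ and $d$, with the value $-1$ if $d=0$.

### 2.2 Accelerated kernel herding

We recall Algorithms 4, 6 and 7 of Tsuji and Tanaka (2021). The outer iteration starts at $\nu_1=\Phi(x_1)$. In iteration $t$, an inner procedure returns a nonnegative combination $d$ of elements of $V-\nu_t$. Let $\Lambda$ be the sum of its coefficients. The update is

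$$
g_t=\frac d\Lambda,\qquad
\gamma_t=\min\Big\{1,\frac{\langle m-\nu_t,g_t\rangle}{\|g_t\|^2}\Big\},\qquad
\nu_{t+1}=\nu_t+\gamma_tg_t. \tag{2.1}
$$

We put $e_t=\|m-\nu_t\|$ and $\cos\theta_t=\operatorname{align}(m-\nu_t,g_t)$.

> **Greedy cosine maximization (gcos).** The parameters are $K_{\max}$ and $\delta\ge0$.
>
> 1. In the first round, choose $d\in V-\nu_t$ maximizing $\operatorname{align}(r,d)$.
> 2. In each further round, maximize $\operatorname{align}(r,d+cv)$ over $c\ge0$ and $v\in V-\nu_t$. If the alignment increases by more than $\delta$, accept the round and replace $d$ by $d+cv$. Otherwise stop.
> 3. Stop after at most $K_{\max}$ rounds.

We allow $K_{\max}=\infty$. If no candidate increases the alignment by more than $\delta$, the procedure stops, whether or not the supremum in that round is attained.

The fully-corrective variant, **FC-gcos**, reoptimizes all nonnegative coefficients after each selection and before the acceptance test. Greedy angle maximization also appears in Campbell and Broderick (2018), where the output may be rescaled freely. Here the division by $\Lambda$ is needed to keep the iterate a probability measure.

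## 3. Non-convergence of greedy cosine maximization

Let $0<\eta<1$. We call a run **$\eta$-jammed** if the following hold in every iteration, whichever maximizers are selected:

- The first two rounds have maximizers, and exactly two rounds are accepted.
- The step is clipped, and $e_t\ge(1-\eta)e_1$.

### 3.1 The second round

Fix $\nu\in M$ with $r=m-\nu\ne0$, and suppose that the first round selects $U=\Phi(y_1)-\nu$. Write $r=\lambda U+R$ with $R\perp U$. Since $m\in M$, we have $\lambda>0$. Let $P$ be the orthogonal projection onto $U^\perp$, and define

$$
X(y)=P(\Phi(y)-\nu),\qquad \psi(y)=\frac{\langle R,X(y)\rangle}{\|X(y)\|}, \tag{3.1}
$$

with $\psi(y)=0$ if $X(y)=0$.

**Lemma 1.** *Suppose that $\sup\psi>0$. The nodes that solve the second round are exactly the maximizers $y_2$ of $\psi$. For both gcos and FC-gcos, the resulting direction is, up to a positive factor,*

$$
d=\lambda U+D=c_1U+c_2(\Phi(y_2)-\nu),\qquad D=\psi(y_2)\frac{X(y_2)}{\|X(y_2)\|},
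$$

*where $c_1>0$ and $c_2=\psi(y_2)/\|X(y_2)\|$. If this direction is returned and $c_2\ge1$, then the step is clipped, and the next iterate is*

$$
\nu^+=\nu+\tau d=\tau c_1\Phi(y_1)+\tau c_2\Phi(y_2),\qquad \tau=\frac1{c_1+c_2}\le\frac1{c_2}. \tag{3.2}
$$

*Proof.* A nonnegative combination $z$ of $U$ and $\Phi(y)-\nu$ has the form $c'U+cX(y)$ with $c\ge0$. By the Cauchy–Schwarz inequality,

$$
\langle r,z\rangle\le\big(\lambda^2\|U\|^2+\max\{\psi(y),0\}^2\big)^{1/2}\|z\|.
$$

If $\psi(y)>0$, equality with $z\neq0$ holds exactly when $z$ is a positive multiple of the projection $d$ of $r$ onto the span of the two directions.

We check that this projection has positive coefficients. Write $d=\tilde c_1f_1+\tilde c_2f_2$, where $f_1,f_2$ are the normalizations of $U$ and $\Phi(y)-\nu$. Applying $P$ gives the stated value of $c_2$, so $\tilde c_2>0$. Subtracting the two normal equations gives

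$$
(\tilde c_1-\tilde c_2)(1-\langle f_1,f_2\rangle)=\langle r,f_1-f_2\rangle\ge0,
$$

by the optimality of the first round. Hence $\tilde c_1>0$, and reoptimizing the two coefficients changes nothing.

Finally, $\langle r,d\rangle=\|d\|^2$, so (2.1) gives $\gamma=\min\{1,c_1+c_2\}$. ∎

### 3.2 Linear kernel case: arbitrary error curves

Our first example shows that even perfect alignment implies nothing about the errors beyond strict monotonicity. By scaling, we may assume that the initial error is one.

**Theorem 2.** *Let $1=s_1>s_2>\cdots$ be positive numbers, and let $K(x,y)=x^\top y$. There are a compact set $\Omega\subset\mathbb R^3$, a probability measure whose embedding is interior to $M$, and an initial node with the following property. For all $K_{\max}\ge2$ and $0\le\delta\le0.06$, both gcos and FC-gcos satisfy*

$$
\cos\theta_t=1\quad\text{and}\quad e_t=s_t\qquad(t\ge1).
$$

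*Proof.* Identify $\mathbb R^3$ and $\mathcal H_K$ with $\mathbb C\times\mathbb R$. Put

$$
o_t=(0,-s_t),\qquad p_t=(e^{-s_t+\mathrm is_t},\,1-s_t),\qquad q_t=2o_{t+1}-p_t,\qquad z_\pm=(\pm2e^{2\mathrm i},1).
$$

The sequences $p_t$ and $q_t$ converge. Let $\Omega$ consist of these points, their two limits, $o_1$ and $z_\pm$. Take $x_1=o_1$, and let $\mu$ give mass $1/2$ to $o_1$ and $1/4$ to each of $z_\pm$. Then $m=0$ lies in the relative interior of the triangle $o_1z_+z_-$. Since $p_1$ and $q_1$ lie on opposite sides of its plane, $m$ is interior to $M$.

Suppose that $\nu_t=o_t$, so that $r=(0,s_t)$. The direction towards $o_1$ has alignment $-1$. For the other directions $(w,h)$, the alignment is an increasing function of the slope $h/|w|$. The slope towards $p_j$ is

$$
(1+s_t-s_j)e^{s_j}\le e^{s_t},
$$

with equality only for $j=t$. The point $q_j$ has the same distance from the axis as $p_j$ and lies lower, because $s_j-s_{j+1}<1$. These comparisons also apply to the two limit points. The slope towards $z_\pm$ is $(1+s_t)/2<e^{s_t}$. Thus the first round selects $p_t$, with alignment at most $e/\sqrt{1+e^2}<0.94$.

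In the second round, the direction $(p_t-o_t)+(q_t-o_t)=2(o_{t+1}-o_t)$ has alignment one. No other node achieves this, since only $q_t$ has a first coordinate that is a negative multiple of $e^{\mathrm is_t}$. The round is accepted, and no further round can be. Therefore $g_t=o_{t+1}-o_t$, $\gamma_t=1$ and $\nu_{t+1}=o_{t+1}$. ∎

**Remark 3.** Since $m$ is interior to $M$, ordinary herding with line search converges linearly on these instances (Beck and Teboulle, 2004). Keeping only the $p_t,q_t$ with $t<T$ gives a finite domain of $2T+1$ points on which the first $T$ errors are as prescribed.

### 3.3 A criterion for jamming

Theorem 2 uses a specially designed domain. We now turn to a given kernel on a compact interval $\Omega$. We write $\Phi[x_0,\dots,x_j]$ for divided differences, with repeated nodes allowed, and we assume:

**(S)** The map $\Phi$ is $C^\infty$ near $\Omega$. For all $x_0,\dots,x_3\in\Omega$, the vectors $\Phi[x_0,x_1]$, $\Phi[x_0,x_1,x_2]$ and $\Phi[x_0,x_1,x_2,x_3]$ are linearly independent.

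For $m\in M$ and an interior point $b$ of $\Omega$, define the smooth functions

$$
\Gamma(y)=\frac{\Phi[b,y]}{\|\Phi[b,y]\|},\qquad J(y)=\langle m-\Phi(b),\Gamma(y)\rangle .
$$

At $\nu=\Phi(b)$, the first round maximizes $\operatorname{sign}(y-b)J(y)$. Our first condition on the pair $(m,b)$ says that this problem has a nondegenerate solution.

**(C1)** There is an interior point $a>b$ with $|J(y)|<J(a)$ for $y\ne a$ and $J''(a)<0$. Moreover, $0<\lambda<1$, where $m-\Phi(b)=\lambda U+R$, $U=\Phi(a)-\Phi(b)$ and $R\perp U$.

This is an open condition, and $a$ depends continuously on $(m,b)$. The equation $J'(a)=0$ means that $R\perp\Phi'(a)$. Put

$$
A=P\Phi'(a),\qquad B=P\Phi'(b),\qquad W(y)=P\Phi[b,a,y],\qquad \chi(y)=-\frac{\langle R,W(y)\rangle}{\|W(y)\|}.
$$

Newton's interpolation formula gives

$$
X(y)=(y-b)(y-a)W(y),\qquad A=(a-b)W(a),\qquad B=-(a-b)W(b). \tag{3.3}
$$

By (S), $W$ never vanishes, and $A,B$ are linearly independent. Thus $\chi$ is smooth, $\chi(a)=0$ and $\chi(b)=\langle R,B\rangle/\|B\|$. We have $\psi=\chi$ on $(b,a)$ and $\psi=-\chi$ outside $[b,a]$. The remaining conditions are:

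**(C2)** $\chi(b)>0$, $\ \chi<\chi(b)$ on $(b,a]$, and $-\chi<\chi(b)$ on $\Omega\setminus(b,a)$.

**(C3)** $\langle A,B\rangle<0$ and $\langle\Phi'(a),U\rangle>0$.

**Definition 4.** A pair $(m,b)$ satisfying (C1)–(C3) is a *trap*. A pair satisfying (C1) and $\chi'(b)>0$ is *rising*. A trap is *accessible* if it is a limit of rising pairs.

At a trap, the supremum of $\psi$ is approached as $y\downarrow b$ and is not attained. The existence of second-round maximizers asserted in Theorem 11 of Tsuji and Tanaka (2021) therefore needs further hypotheses, and we prove existence wherever we use it. We shall start the algorithm at a rising pair close to a trap. The rising pairs form an open subset of $M\times\Omega$.

**Proposition 5.** *Assume (S), let $(m_*,b)$ be a trap, and mark its associated quantities by a star. Let $K_{\max}=2$, $\delta=0$ and $0<\eta<1$. For every rising pair $(m,x_1)$ sufficiently close to $(m_*,b)$, both gcos and FC-gcos are $\eta$-jammed. Moreover, every iteration satisfies*

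$$
\|r-r_*\|\le\eta,\qquad \|R-R_*\|\le\eta,\qquad \max\psi\ge\chi_*(b)-\eta. \tag{3.4}
$$

*Proof.* Throughout, $a,A,B,\Gamma,J$ belong to the trap. A *state* consists of a target $m$ and an iterate

$$
\nu=\omega\Phi(u)+(1-\omega)\Phi(v),\qquad 0<\omega<1 .
$$

Its *size* is $\max\{\|m-m_*\|,\|\nu-\Phi(b)\|,|u-a|,|v-b|\}$. Since $\omega\|\Phi(u)-\Phi(v)\|=\|\nu-\Phi(v)\|$, the weight $\omega$ tends to zero with the size. We take limits along arbitrary sequences of states whose sizes tend to zero, with arbitrary choices of maximizers. The resulting estimates are therefore uniform over small states.

*Step 1: the first round.* The score

$$
\frac{\langle m-\nu,\Phi(y)-\nu\rangle}{\|\Phi(y)-\nu\|}
$$

is smooth in $(y,m,\nu)$ near $(a,m_*,\Phi(b))$. By (C1) and the implicit function theorem, it has a unique maximizer $Y(m,\nu)$ in a fixed neighbourhood of $a$, and $Y$ is smooth. We claim that $Y$ is the unique global maximizer for all small states.

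If $y$ tends to a point $\bar y\notin\{a,b\}$, the score tends to $\pm J(\bar y)<J(a)$. If $y\to b$, we use

$$
\Phi(y)-\nu=(y-v)\Phi[v,y]-\omega(\Phi(u)-\Phi(v)).
$$

Along a subsequence, the normalized direction converges to a unit vector $z_1\Gamma(b)-z_2f$, where $z_2\ge0$ and $f=\Gamma(a)-\langle\Gamma(a),\Gamma(b)\rangle\Gamma(b)$. Since $\langle r_*,f\rangle\ge J(a)-|J(b)|>0$, the limiting score is at most $|J(b)|<J(a)$. This proves the claim. In particular, $U,\lambda,R,P$ converge to their starred values.

*Step 2: the motion of $Y$.* Let $D_1$ and $D_2$ be the projections of $R_*$ onto $\operatorname{span}\{B\}$ and $\operatorname{span}\{A,B\}$. Write $D_2=\alpha A+\beta B$. The relations $\langle D_2,A\rangle=0$, $\langle D_2,B\rangle>0$ and $\langle A,B\rangle<0$ give

$$
\alpha>0,\qquad\beta>0,\qquad\|D_2\|>\|D_1\|=\chi_*(b). \tag{3.5}
$$

For fixed $y$, write $m-\nu=\lambda U+R$ with $U=\Phi(y)-\nu$ and $R\perp U$. The derivative of the score in $y$ is $\langle R,\Phi'(y)\rangle/\|U\|$. Now fix $y=a$ and $m=m_*$, and move $\nu$ from $\Phi(b)$ with velocity $\lambda_*U_*+D$, where $D\perp U_*$. Differentiating $\lambda=\langle m-\nu,U\rangle/\|U\|^2$ gives

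$$
\dot\lambda=-\lambda_*(1-\lambda_*)-\frac{\langle R_*,D\rangle}{\|U_*\|^2},\qquad
\dot R=-(1-\lambda_*)D+\frac{\langle R_*,D\rangle}{\|U_*\|^2}U_* .
$$

Implicit differentiation then yields

$$
\|U_*\|\,|J''(a)|\,\dot Y=-(1-\lambda_*)\langle A,D\rangle+\frac{\langle R_*,D\rangle\,\langle\Phi'(a),U_*\rangle}{\|U_*\|^2}.
$$

For both $D=D_1$ and $D=D_2$, we have $\langle A,D\rangle\le0$ and $\langle R_*,D\rangle>0$. By (C3),

$$
\partial_\nu Y(m_*,\Phi(b))\,[\lambda_*U_*+D_j]>0\qquad(j=1,2). \tag{3.6}
$$

We call $h=Y(m,\nu)-u$ the *lead* of a state.

*Step 3: the first iteration.* Let rising pairs $(m,x_1)$ tend to $(m_*,b)$. The function $\psi$ is continuous except at $x_1$. There its left limit is negative, its value is zero, and its right limit is $\chi(x_1)>0$. Since $\chi'(x_1)>0$, the supremum of $\psi$ exceeds this right limit and is attained.

The functions $\chi$ converge uniformly to $\chi_*$. By (C2), every maximizer $y_2$ eventually lies to the right of $x_1$, and $y_2\to b$. In Lemma 1 we therefore have $D\to D_1$ and $X(y_2)\to0$, so $c_2\to\infty$. The step is clipped and $\tau\to0$. By (3.2), $\nu_2$ is a state with $u=Y(m,\nu_1)$ and $v=y_2$, and its size tends to zero. Its lead is

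$$
Y(m,\nu_1+\tau d)-Y(m,\nu_1)=\tau\big(\partial_\nu Y(m_*,\Phi(b))[\lambda_*U_*+D_1]+o(1)\big).
$$

This tends to zero, and by (3.6) it is eventually positive.

*Step 4: an iteration from a state with lead $h>0$.* The first node is $y_1=u+h$. Put $\tilde h=\omega h/(1-\omega)$. Applying $P$ to the identity

$$
\Phi(y)-\nu+\frac{\omega}{1-\omega}U=\Phi(y)-\Phi(v)+\frac{\omega}{1-\omega}\big(\Phi(y_1)-\Phi(u)\big)
$$

gives

$$
X(y)=(y-v)\,P\Phi[v,y]+\tilde h\,P\Phi[u,y_1]. \tag{3.7}
$$

We also have $X(y)=(y-y_1)P\Phi[y_1,y]$. Let the size tend to zero and let $y\to\bar y$. There are three cases.

1. If $\bar y\notin\{a,b\}$, then $X(y)$ has a nonzero limit, and $\psi(y)\to\psi_*(\bar y)<\chi_*(b)$.
2. If $\bar y=a$, then $P\Phi[y_1,y]\to A\ne0$. Since $A\perp R_*$, we get $\psi(y)\to0$.
3. If $\bar y=b$, the two vectors in (3.7) tend to the independent vectors $B$ and $A$. Hence $\limsup\psi(y)\le\|D_2\|$. Moreover, $\psi(y)\to\|D_2\|$ if and only if $(y-v)/\tilde h\to\beta/\alpha$.

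These cases also show that, for small states, $X$ vanishes only at $y_1$. Since $R\perp\Phi'(y_1)$, the function $\psi$ is continuous at $y_1$ too, so it attains its maximum.

The choice $y=v+\tilde h\beta/\alpha$ shows that $\max\psi\to\|D_2\|$. By (3.5), every maximizer falls under case 3, and

$$
\frac{y_2-v}{\tilde h}\to\frac\beta\alpha,\qquad \frac{X(y_2)}{\tilde h}\to\frac{D_2}\alpha,\qquad D\to D_2,\qquad c_2\tilde h\to\alpha .
$$

The step is therefore clipped, with $\tau=O(\omega h)$. It produces a state with $u^+=u+h$ and $v^+=y_2$. The new lead is $h^+=Y(m,\nu+\tau d)-Y(m,\nu)$. By (3.6), there is a constant $C$ depending only on the kernel and the trap such that

$$
0<h^+\le C\omega h,\qquad |v^+-v|\le C\omega h,\qquad\|\nu^+-\nu\|\le C\omega h. \tag{3.8}
$$

*Step 5: induction.* Choose $s_0>0$ so small that Step 4 applies, with $C\omega\le1/2$, to all states of size at most $s_0$ and positive lead. One iteration from such a state increases the size by at most $h$ and gives $0<h^+\le h/2$.

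By Step 3, we can arrange that the size of the state $\nu_2$ plus twice its lead is at most $s_0$. All later states then have size at most $s_0$ and positive lead. Since $s_0$ may be arbitrarily small and $r_*\ne0$, we obtain $e_t\ge(1-\eta)e_1$ and (3.4). ∎

To find accessible traps, we use one-parameter families in which $\chi'(b)$ changes sign.

**Lemma 6.** *Let $b_0<a_0$ be interior points of $\Omega$, and let $\chi_0,\chi_1\in C^2(\Omega)$. Suppose that $\chi_0$ satisfies the inequalities of (C2) for $(b_0,a_0)$, and that*

$$
\chi_0'(b_0)=0,\qquad\chi_0''(b_0)<0,\qquad\chi_1'(b_0)>0 .
$$

*For each small $\varepsilon>0$, suppose we are given a kernel satisfying (S), a number $c_\varepsilon>0$, and a continuous family of pairs indexed by $|\sigma|\le\sigma_0$ that satisfy (C1) and (C3). Assume that, as $\varepsilon\to0$ and uniformly in $\sigma$,*

$$
(b,a)\to(b_0,a_0),\qquad c_\varepsilon\chi\to\chi_0+\sigma\chi_1\ \text{ in }C^2(\Omega).
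$$

*Then, for every $\sigma_1\in(0,\sigma_0]$ and all sufficiently small $\varepsilon$, the family contains a trap with $|\sigma|<\sigma_1$ that is a limit of rising members of the family.*

*Proof.* Choose a small open interval $I\ni b_0$ on whose closure $\chi_0>0$ and $\chi_0''<0$. Decrease $\sigma_1$ if necessary, and then take $\varepsilon$ small. By compactness, every member with $|\sigma|\le\sigma_1$ has $b\in I$, has $\chi>0$ and $\chi''<0$ on $I$, and satisfies the inequalities of (C2) outside $I$.

The continuous function $\sigma\mapsto\chi'(b)$ is negative at $-\sigma_1$ and positive at $\sigma_1$. Let $\sigma_*$ be its largest zero between them. At $\sigma_*$, positivity and strict concavity give (C2) on $I$ as well. The members with $\sigma_*<\sigma\le\sigma_1$ are rising. ∎

### 3.4 Gaussian kernel case

We now use the kernel and domain of the first experiment in Tsuji and Tanaka (2021), with a different target.

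**Theorem 7.** *There is $\delta_0>0$ with the following property. Let $d\ge1$, $\Omega=[-1,1]^d$, $K(x,y)=\exp(-\|x-y\|_2^2)$, $0<\delta<\delta_0$ and $0<\eta<1$. Then there are a probability measure $\mu$ with three atoms and an initial node $x_1$ such that gcos and FC-gcos are $\eta$-jammed for every $K_{\max}\in\{2,3,\dots,\infty\}$, with*

$$
\cos\theta_t>1-\delta\quad\text{and}\quad e_t\ge(1-\eta)e_1>0\qquad(t\ge1).
$$

*For $d=1$, the same conclusion holds on a nonempty open set of pairs $(\mu,x_1)$. In particular, it holds for some measures with smooth, strictly positive densities.*

We prepare the proof in dimension one. After a change of variable, $K(x,y)=e^{-(x-y)^2/2}$, and $\Omega$ is an interval of length $2\sqrt2$ with $0$ and $L=2.8$ in its interior. The RKHS contains all functions $x^je^{-x^2/2}$, so it can interpolate arbitrary finite Hermite data. This gives (S).

Let $E=\Phi(L)-\Phi(0)$, and let $P_0$ be the projection onto $E^\perp$. Let $\hat A$ and $\hat B$ be the normalizations of $P_0\Phi'(L)$ and $P_0\Phi'(0)$. Let $T$ be the normalization of the component of $P_0\Phi''(0)$ orthogonal to $\hat B$. With $X_0(y)=P_0(\Phi(y)-\Phi(0))$, define

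$$
p=\langle\hat A,\hat B\rangle,\qquad q=\langle\hat A,T\rangle,
$$

$$
\xi(y)=\langle X_0(y),\hat B\rangle,\qquad\rho(y)=\operatorname{dist}(X_0(y),\mathbb R\hat B),\qquad\zeta(y)=\operatorname{dist}(X_0(y),\operatorname{span}\{\hat B,T\}).
$$

The following estimates are proved in Appendix A.

**Lemma 8.** *(i) $-0.14<p<0$ and $-0.21<q<0$. (ii) $\xi(y)\zeta(y)\le3\rho(y)^2$ for all $y\in\mathbb R$.*

*Proof of Theorem 7.* *Step 1: a model residual.* Put

$$
Z=-p\,\frac{\hat A-p\hat B-qT}{1-p^2-q^2},\qquad Q_\sigma=\hat B+Z+\sigma(T-q\hat A).
$$

The vector $Z$ is orthogonal to $\hat B$ and $T$, and $Q_\sigma$ is orthogonal to $E$ and $\Phi'(L)$. Lemma 8(i) gives $\|Z\|=|p|/\sqrt{1-p^2-q^2}<0.15$.

Let $W_0(y)=P_0\Phi[0,L,y]$, and define $\chi_0,\chi_1$ by

$$
\chi_0+\sigma\chi_1=-\langle Q_\sigma,W_0\rangle/\|W_0\| .
$$

By (3.3) and Taylor's formula, $-W_0(y)/\|W_0(y)\|=\hat B+cyT+O(y^2)$ with $c>0$. Hence

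$$
\chi_0(0)=1,\qquad\chi_0'(0)=0,\qquad\chi_1'(0)=c(1-q^2)>0 .
$$

Also, $\chi_0(L)=0$.

We verify (C2) for $\chi_0$. Let $y\notin\{0,L\}$. Then $\rho(y)>0$ by (S), and $\langle Q_0,X_0\rangle\le\xi+0.15\zeta$. If $\xi\le0$, this is at most $0.15\|X_0\|$. If $\xi>0$, Lemma 8(ii) and $\zeta\le\rho$ give

$$
(\xi+0.15\zeta)^2\le\xi^2+(0.9+0.0225)\rho^2\le\|X_0\|^2-0.07\rho^2. \tag{3.9}
$$

In both cases $\langle Q_0,X_0\rangle/\|X_0\|<1$, which proves (C2). As $y\downarrow0$, both $\xi$ and $\|X_0\|$ are of exact order $y$, and $\rho$ is of exact order $y^2$. Thus (3.9) also gives $\chi_0''(0)<0$.

*Step 2: realization by a probability measure.* Write

$$
Q_\sigma=k_0E+k_1\Phi'(L)+k_2\Phi'(0)+k_3\Phi''(0),
$$

with coefficients affine in $\sigma$. Among $\hat A,\hat B,T$, only $T$ involves $\Phi''(0)$, and it does so with a positive coefficient. In the expansion of $Q_0$ in these three vectors, the coefficient of $T$ is $pq/(1-p^2-q^2)>0$. Hence $k_3>0$ on some interval $|\sigma|\le\sigma_0$.

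For small $\varepsilon>0$, let $\mu$ give mass $\frac12+\varepsilon k_0$ to $L+2\varepsilon k_1$, and mass $\frac14-\frac12\varepsilon k_0$ to each of the points $2\varepsilon k_2\pm2\sqrt{\varepsilon k_3}$. Taylor's formula gives, uniformly in $\sigma$,

$$
m-\Phi(0)=\tfrac12E+\varepsilon Q_\sigma+O(\varepsilon^2).
$$

Take $b=0$. For $\varepsilon=0$ we have $J(y)=\frac12\|E\|\langle\Gamma(L),\Gamma(y)\rangle$. By (S), $\Gamma(y)$ is not parallel to $\Gamma(L)$ for $y\ne L$, and $J''(L)=-\frac12\|E\|\|\Gamma'(L)\|^2<0$. Thus (C1) holds with $a=L$ and $\lambda=1/2$, and it persists for small $\varepsilon$.

Since $Q_\sigma\perp\Gamma'(L)$, we have $J'(L)=O(\varepsilon^2)$. Consequently

$$
a=L+O(\varepsilon^2),\qquad R=\varepsilon Q_\sigma+O(\varepsilon^2),\qquad\varepsilon^{-1}\chi\to\chi_0+\sigma\chi_1\ \text{ in }C^2(\Omega).
$$

Condition (C3) holds for small $\varepsilon$, because $p<0$ and $\langle\Phi'(L),E\rangle=Le^{-L^2/2}>0$.

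Lemma 6 now gives an accessible trap. Proposition 5 gives a nonempty open set of pairs, including members of our family, that are $\eta$-jammed when $K_{\max}=2$ and the truncation parameter is zero.

*Step 3: the acceptance test.* We have $\|Q_0\|^2<1.0225$, $\chi_0(0)=1$ and $\|E\|^2/4=0.490\ldots$. Fix $\sigma_1$ small in Lemma 6, let $\varepsilon$ be below a sufficiently small absolute constant, and then shrink the neighbourhood of the trap. By (3.4), every iteration satisfies

$$
0.48\le\|r\|^2\le0.5,\qquad0.99\,\varepsilon^2\le(\max\psi)^2\le\|R\|^2\le1.03\,\varepsilon^2. \tag{3.10}
$$

Let $C_1$ and $C_2$ be the alignments after the first and second rounds. Then

$$
C_2-C_1\ge\frac{C_2^2-C_1^2}2=\frac{(\max\psi)^2}{2\|r\|^2}\ge0.99\,\varepsilon^2,
$$

$$
1-C_2\le1-C_2^2=\frac{\|R\|^2-(\max\psi)^2}{\|r\|^2}<0.1\,\varepsilon^2 .
$$

Choose $\varepsilon^2=2\delta$. The second round is always accepted, and a third never is. The run is therefore the same for every $K_{\max}\ge2$, and $\cos\theta_t>1-\delta$. Measures with smooth positive densities are dense, so this completes the case $d=1$.

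*Step 4: higher dimensions.* Place the three-atom example on the first coordinate axis. We show that the first two rounds never select a node off that axis. For $x=(y,z)$ with $z\ne0$, the product form of the kernel gives

$$
\Phi(x)=\vartheta\,\Phi(y,0)+N,\qquad0<\vartheta<1,\qquad\|N\|^2=1-\vartheta^2,
$$

where $N$ is orthogonal to the features of all points on the axis.

In either round, maximizing the alignment is equivalent to minimizing the residual norm over the new node and nonnegative coefficients. Let $n_0$ be the optimal residual before the round, namely $r$ or $R$. Let $n_*$ be the optimal residual after it when only nodes on the axis are allowed. By (3.10), $\|n_0\|>3\|n_*\|$.

Suppose that $x$, with coefficient $c\ge0$, gives a residual $n$ with $\|n\|\le\|n_*\|$. Deleting its term and using $\|\Phi(x)-\nu\|\le\sqrt2$ gives $\|n_0\|\le\|n\|+\sqrt2c$. Hence $c>\sqrt2\|n\|$.

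Write $n=n_\parallel-cN$, so that $\|n\|^2=\|n_\parallel\|^2+c^2(1-\vartheta^2)$. It follows that $\vartheta^2>1/2$, and so $\|n\|<c\vartheta$. Replacing $x$ by $(y,0)$ gives the squared residual

$$
\|n_\parallel-c(1-\vartheta)\Phi(y,0)\|^2<\|n_\parallel\|^2+2c^2\vartheta(1-\vartheta)+c^2(1-\vartheta)^2=\|n\|^2 .
$$

This contradicts the optimality of $n_*$. A third round is still rejected because $1-C_2<\delta$, so the run coincides with the one-dimensional run. ∎

### 3.5 Uniform distribution case

With two directions per iteration, the target need not be designed. The traps below lie near a Gauss–Legendre node. The appearance of Gaussian quadrature in flat limits of kernels is well known; see Karvonen and Särkkä (2019).

**Theorem 9.** *Let $K$ be a $C^\infty$ positive semidefinite kernel on an open interval containing $0$, and suppose that $\Phi'(0),\dots,\Phi^{(4)}(0)$ are linearly independent. Let $\ell>0$ be sufficiently small, let $\mu$ be uniform on $\Omega=[-\ell,\ell]$, and let $K_{\max}=2$ and $\delta=0$. For every $0<\eta<1$, there is a nonempty open interval of initial nodes from which gcos and FC-gcos are $\eta$-jammed.*

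The hypothesis holds for every smooth translation-invariant kernel whose spectral measure has infinite support. Examples are the Gaussian and inverse multiquadric kernels.

*Proof.* We work on $[-1,1]$ with the feature map $\Phi_\ell(y)=\Phi(\ell y)$. Put $F_j=\Phi^{(j)}(0)/j!$. A divided difference of $\Phi_\ell$ of order $j$ equals $\ell^j(F_j+O(\ell))$. The factor in parentheses is smooth in $\ell$ and the nodes, including at $\ell=0$. In particular, (S) holds for small $\ell>0$.

*Step 1: a family of pairs.* Newton's formula with nodes $b,a,a,b$ reads

$$
\begin{aligned}
\Phi_\ell(y)-\Phi_\ell(b)={}&\ell(y-b)G_1+\ell^2(y-b)(y-a)G_2\\
&+\ell^3(y-b)(y-a)^2G_3+\ell^4(y-b)^2(y-a)^2G_4(y),
\end{aligned} \tag{3.11}
$$

where $G_j=F_j+O(\ell)$. The means of $(y-b)(y-a)$ and $(y-b)(y-a)^2$ under the uniform distribution are

$$
I_2=\tfrac13+ab,\qquad I_3=-\tfrac23a-\tfrac13b-a^2b .
$$

Both vanish at $(a_0,b_0)=(1/\sqrt3,-1/\sqrt3)$. The Jacobian determinant of $(a,b)\mapsto(I_2,I_3)$ there is $2a_0/3\ne0$. We may therefore specify $(a,b)$ by setting $I_2=\ell^2w_2$ and $I_3=\ell w_3$.

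Integrate (3.11) and apply the projection $P$ onto $G_1^\perp$. This gives $R=\ell^4\tilde R$, where

$$
\tilde R=P\Big(w_2G_2+w_3G_3+\frac12\int_{-1}^1(y-b)^2(y-a)^2G_4(y)\,dy\Big).
$$

This vector is smooth in $(\ell,w_2,w_3)$. At $\ell=0$ it equals $P_1(w_2F_2+w_3F_3+\frac4{45}F_4)$, where $P_1$ projects onto $F_1^\perp$.

Let $F\ne0$ be the component of $F_4$ orthogonal to $F_1,F_2,F_3$, and put $c_*=\frac4{45}\|F\|^2$. For $|\sigma|\le1$, impose the equations

$$
\langle\tilde R,G_2\rangle=0,\qquad\langle\tilde R,G_3\rangle=\ell c_*\big(2/\sqrt3-\sigma\big).
$$

At $\ell=0$, these form a linear system for $(w_2,w_3)$. Its matrix is the invertible Gram matrix of $P_1F_2$ and $P_1F_3$, and its solution has $\tilde R=\frac4{45}F$.

The implicit function theorem gives a solution for small $\ell$, continuous in $\sigma$, with $\tilde R=\frac4{45}F+O(\ell)$ and $(a,b)=(a_0,b_0)+O(\ell)$. Taking the inner product of (3.11) with $R$ yields

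$$
\langle R,\Phi_\ell(y)-\Phi_\ell(b)\rangle=\ell^8c_*(y-b)(y-a)^2\big(y+\sqrt3-\sigma+O(\ell)\big). \tag{3.12}
$$

The remainder is $O(\ell)$ in $C^2[-1,1]$, uniformly in $\sigma$.

*Step 2: conditions (C1) and (C3).* The norm $\|U\|$ is of exact order $\ell$. We also have $\lambda\to1/2$ and $W(y)=\ell^2(P_1F_2+O(\ell))$. Write

$$
J(y)=\lambda\|U\|\langle\Gamma(a),\Gamma(y)\rangle+\langle R,\Gamma(y)\rangle .
$$

By (3.12), the last term is $O(\ell^7(y-a)^2)$. The inner product $\langle\Gamma(a),\Gamma(y)\rangle$ tends uniformly to one and is at most $1-\frac12\|P\Gamma(y)\|^2$. By (3.3), $\|P\Gamma(y)\|\ge c\ell|y-a|$ for some $c>0$. Hence, for small $\ell$ and some $c'>0$,

$$
0<J(y)\le J(a)-c'\ell^3(y-a)^2 .
$$

This proves (C1). By (3.3) and the expansion of $W$, we have $\langle A,B\rangle<0$. Also, $\langle\Phi_\ell'(a),U\rangle=\ell^2(a-b)(\|F_1\|^2+O(\ell))>0$. This proves (C3).

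*Step 3: the limiting profile.* By (3.3) and (3.12), a fixed positive multiple of $\ell^{-6}\chi$ converges in $C^2$ to $(a_0-y)(y+\sqrt3-\sigma)$. Thus

$$
\chi_0(y)=\tfrac43-(y-b_0)^2,\qquad\chi_1(y)=y-a_0 .
$$

On $[-1,1]$ we have

$$
-\chi_0\le(1+1/\sqrt3)^2-\tfrac43=2/\sqrt3<\tfrac43=\chi_0(b_0).
$$

All hypotheses of Lemma 6 hold with $\varepsilon=\ell$. Proposition 5 gives an open set of $\eta$-jammed pairs containing a member of our family. The target of that member is the uniform distribution, and the theorem follows. ∎

## 4. Convergence analysis of positive matching pursuit

In Section 3, the coefficient sum $\Lambda$ can be arbitrarily large compared with $\|d\|$. We now show that the other rule of Tsuji and Tanaka (2021, Algorithm 5) keeps it under control.

That rule starts with $d_0=0$ and uses the residuals $r_k=r-d_k$. It chooses $u_k$ to maximize $\langle r_k,u\rangle$ over $V-\nu_t$ and, if $k\ge1$, the backward direction $-d_k/\|d_k\|$. It then proposes

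$$
d_{k+1}=d_k+\lambda_ku_k,\qquad\lambda_k=\langle r_k,u_k\rangle/\|u_k\|^2 .
$$

The acceptance test and the limit $K_{\max}$ are as before, with any $\delta<1$. We also stop if $r_k=0$.

The first round is always accepted, all $\lambda_k$ are nonnegative, and a backward step multiplies $d_k$ and its coefficients by a number in $[1/2,1]$. These facts are in Proposition 2 of that paper and its proof. Hence $\Lambda\le\sum_k\lambda_k$.

**Theorem 10.** *Let $K$ be a continuous kernel on a compact set, let $\mu$ be a probability measure on that set, and let $\Delta=\operatorname{diam}M$. Put*

$$
N=\min\{K_{\max},\,1+\log(1/\delta)\},\qquad C=4(1+2\Delta)N,
$$

*where $\log(1/\delta)$ is read as $\infty$ for $\delta\le0$. If $N<\infty$, then (2.1) with positive matching pursuit satisfies, as long as $e_t>0$,*

$$
e_{t+1}^2\le\big(1-\min\{\cos^2\theta_t,\,1/C\}\big)\,e_t^2,\qquad e_t^2\le\frac{C\Delta^2}t .
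$$

*Proof.* Fix an iteration with $n$ accepted rounds, and put $\eta_k=\|r_k\|^2$. We have $\eta_k-\eta_{k+1}=\lambda_k\langle r_k,u_k\rangle\ge0$, so $\|d_k\|\le2\|r\|\le2\Delta$. As in the proof of Proposition 4 of Tsuji and Tanaka (2021), the condition $m\in M$ gives

$$
\eta_k=\langle r_k,m-\nu_t\rangle+\langle r_k,-d_k\rangle\le(1+2\Delta)\langle r_k,u_k\rangle .
$$

Therefore

$$
\Lambda\le(1+2\Delta)S,\qquad S=\sum_{k<n}\Big(1-\frac{\eta_{k+1}}{\eta_k}\Big).
$$

Clearly $S\le K_{\max}$, and $S\le1+\log(\eta_0/\eta_{n-1})$. Suppose that $\delta>0$ and $n\ge2$. Acceptance of the last round implies $0\le\operatorname{align}(r,d_{n-1})<1-\delta$, and so

$$
\eta_{n-1}/\eta_0\ge1-\operatorname{align}(r,d_{n-1})^2>\delta .
$$

Thus $S\le N$ in all cases.

Put $x=1-\eta_n/\eta_0$. We also have $S\le-\log(1-x)$. Using this bound for $x\le1/2$ and $S\le N$ for $x>1/2$, we obtain $S\le2Nx$. Moreover,

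$$
\langle r,d_n\rangle=\tfrac12(\eta_0-\eta_n+\|d_n\|^2)\ge\tfrac12x\eta_0 .
$$

If the step is clipped, then $\|g_t\|^2\le\langle r,g_t\rangle$, and hence

$$
e_t^2-e_{t+1}^2=2\langle r,g_t\rangle-\|g_t\|^2\ge\frac{\langle r,d_n\rangle}\Lambda\ge\frac{e_t^2}C .
$$

Otherwise $e_{t+1}^2=(1-\cos^2\theta_t)e_t^2$. This proves the first inequality.

Finally, $\langle r,u_0\rangle\ge\eta_0$ and $\|u_0\|\le\Delta$ give

$$
\cos^2\theta_t\ge1-\eta_n/\eta_0\ge1-\eta_1/\eta_0\ge e_t^2/\Delta^2 .
$$

Since $e_t\le\Delta$, it follows that $e_{t+1}^2\le e_t^2-e_t^4/(C\Delta^2)$. Thus $e_t^{-2}$ increases by at least $1/(C\Delta^2)$ in each iteration, which proves the second inequality. ∎

**Remark 11.** Theorem 10 confirms the $O(1/t)$ rate that Tsuji and Tanaka state for matching pursuit. Theorem 7 shows that this rate does not follow from (1.1) alone, since gcos satisfies (1.1) too.

The safeguard of Combettes and Pokutta (2020) repairs the cosine rule whenever its maximizers exist. An unclipped step has $\cos\theta_t\ge e_t/\Delta$, already after the first round, and so reduces $e_t^2$ by at least $e_t^4/\Delta^2$. An ordinary herding step with line search does the same. Substituting it for every clipped step therefore gives $e_t^2\le\Delta^2/t$.

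## 5. Conclusion

We have determined whether the cosine bound (1.1) extends to clipped steps. For positive matching pursuit with $\delta>0$ or $K_{\max}<\infty$, it does, with an explicit constant. For greedy cosine maximization and its fully-corrective variant, no general bound in terms of the cosines implies convergence. Perfect alignment is compatible with any strictly decreasing positive error curve. Under exact maximization, jamming also occurs for the Gaussian kernel on a cube with small $\delta>0$, and for the uniform distribution on short intervals with $K_{\max}=2$ and $\delta=0$.

### Future work

- Our open sets of bad data may be very small, so the results do not contradict the good performance reported in experiments. The probability of jamming from a random initial node remains to be estimated.
- We have not decided whether the Gaussian kernel can jam when $\delta=0$ and $K_{\max}\ge3$. Our criterion also does not cover rough kernels such as the Matérn kernel of order $3/2$.
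- Implementations maximize over a finite candidate set. Remark 3 gives arbitrarily long delays on suitable finite sets, but we do not know whether permanent jamming is possible on one that supports the target.

## Appendix A. Proofs

Throughout, $k(y)=e^{-y^2/2}$, $L=2.8$ and $\kappa=k(L)=0.01984\ldots$. We use

$$
\langle\Phi^{(i)}(x),\Phi^{(j)}(y)\rangle=(-1)^jk^{(i+j)}(x-y).
$$

In particular, $\|\Phi'\|^2=1$, $\|\Phi''\|^2=3$ and $\|\Phi'''\|^2=15$.

### A.1 Proof of Lemma 8(i)

We have

$$
\|E\|^2=2-2\kappa,\qquad\langle\Phi'(0),E\rangle=\langle\Phi'(L),E\rangle=L\kappa,\qquad s:=\langle\Phi''(0),E\rangle=1+(L^2-1)\kappa .
$$

Put $A=P_0\Phi'(L)$, $B=P_0\Phi'(0)$ and $H=P_0\Phi''(0)$. Their inner products are as follows.

| Quantity | Exact value | Rounded value |
|---|---|---|
| $\langle A,A\rangle=\langle B,B\rangle$ | $1-L^2\kappa^2/(2-2\kappa)$ | $0.9984$ |
| $\langle A,B\rangle$ | $-(L^2-1)\kappa-L^2\kappa^2/(2-2\kappa)$ | $-0.1373$ |
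| $\langle B,H\rangle$ | $-L\kappa s/(2-2\kappa)$ | $-0.0322$ |
| $\langle A,H\rangle$ | $(3L-L^3)\kappa-L\kappa s/(2-2\kappa)$ | $-0.3011$ |
| $\langle H,H\rangle$ | $3-s^2/(2-2\kappa)$ | $2.3420$ |

Consequently, with errors below $0.001$,

$$
p=\frac{\langle A,B\rangle}{\|B\|^2}\approx-0.138,\qquad
q=\frac{\langle A,H\rangle-p\langle B,H\rangle}{\|A\|\big(\|H\|^2-\langle B,H\rangle^2/\|B\|^2\big)^{1/2}}\approx-0.200 .
$$

This proves (i). ∎

### A.2 Proof of Lemma 8(ii)

Put $f(y)=\langle\Phi(y)-\Phi(0),E\rangle=k(y-L)-k(y)+1-\kappa$. Then

$$
\|B\|\,\xi(y)=yk(y)-\frac{L\kappa}{\|E\|^2}f(y),\qquad\|B\|>0.999. \tag{A.1}
$$

We have $f(y)>0$ for $|y|\ge0.8$. We consider four ranges of $y$.

**(a) $|y|\le0.8$.** Taylor's formula gives $\xi\le|y|$ and $\zeta\le\sqrt{15}\,|y|^3/6$. Hence $\xi\zeta\le0.65y^4$.

The vector $\tilde E=E-L\kappa\Phi'(0)$ is orthogonal to $\Phi'(0)$, and $\|\tilde E\|>1.39$. Writing $k=k(y)$, we have

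$$
\langle\Phi(y)-\Phi(0),\tilde E\rangle=(1-\kappa)(1-k)+\kappa k\,(e^{Ly}-1-Ly).
$$

The exponential series gives

$$
0\le e^{Ly}-1-Ly\le\frac{e^{2.24}-3.24}{0.64}\,y^2\le10y^2,\qquad ky^2\le2(1-k).
$$

The inner product therefore lies between $0$ and $(1+19\kappa)(1-k)$, which is at most $\|\tilde E\|(1-k)$. Since $\rho$ is the distance of $\Phi(y)-\Phi(0)$ from $\operatorname{span}\{\Phi'(0),\tilde E\}$,

$$
\rho^2\ge2-2k-y^2k^2-(1-k)^2=k^2(e^{y^2}-1-y^2)\ge\tfrac12e^{-0.64}y^4\ge0.26y^4 .
$$

Thus $\xi\zeta\le3\rho^2$.

**(b) $y\le-0.8$.** By (A.1), $\xi<0$, and the inequality is immediate.

In the remaining two ranges we prove $\xi\le0.94\|X_0\|$. Since $\|X_0\|^2=\xi^2+\rho^2$, this gives $\xi\le3\rho$, which suffices because $\zeta\le\rho$. Note that $\|X_0(y)\|$ is the distance of $\Phi(y)$ from the line through $\Phi(0)$ and $\Phi(L)$.

**(c) $0.8\le y\le2$.** By (A.1), $\xi\le e^{-1/2}/0.999<0.61$. The Gram matrix of $\Phi(0),\Phi(L)$ has smallest eigenvalue $1-\kappa$. Replacing the line by the linear span gives

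$$
\|X_0(y)\|^2\ge1-\frac{e^{-y^2}+e^{-(L-y)^2}}{1-\kappa}.
$$

The numerator is convex on $[0.8,2]$ and equals $e^{-0.64}+e^{-4}<0.546$ at both endpoints. Hence $\|X_0\|>0.66$, and $0.61<0.94\cdot0.66$.

**(d) $y\ge2$.** The case $y=L$ is trivial. Otherwise, put $z=\min\{|y-L|,1\}$. The triangle $\Phi(0)\Phi(L)\Phi(y)$ has its vertices on the unit sphere, so its circumradius is at most one. An altitude equals the product of the two adjacent sides divided by twice the circumradius. Therefore

$$
\|X_0(y)\|\ge\sqrt{(1-k(y))(1-k(y-L))}\ge\sqrt{(1-e^{-2})(1-e^{-1/2})}\;z\ge0.58z .
$$

The right-hand side of (A.1) vanishes at $L$. On $[2,\infty)$ it is at most $2e^{-2}$, and its derivative has absolute value at most $3e^{-2}+L\kappa/\|E\|<0.447$. Thus $\xi\le0.45z\le0.94\|X_0\|$. ∎
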